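# Exact Completion of Random Low Rank Matrices from Arbitrary Observation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless matrix completion when the observed positions are arbitrary and the matrix is random. Let $M^*=U\Sigma V^\top\in\mathbb R^{m\times n}$, where $\Sigma$ is any fixed invertible $k\times k$ matrix. The rows of $U$ and $V$ are independent, isotropic, sub-Gaussian, and independent of the observed positions. Suppose that these positions determine an entry, up to finitely many values, in a generic matrix of rank $k\,\mathrm{polylog}(m+n)$. We show that this entry of $M^*$ can be computed exactly, with high probability, by polynomially many linear systems and convex programs. For rational matrices the running time is polynomial. If the factors have densities, an entry that fails the same test at rank $k$ is not determined at all. Thus, in this model, efficient completion reaches the algebraic limit of every pattern, up to a polylogarithmic factor in the rank. In particular, $(m+n)k\,\mathrm{polylog}(m+n)/\delta$ samples from any unknown distribution on positions suffice to predict a new sample exactly, with failure probability about $\delta$. Also, every $k^2\mathrm{polylog}(m+n)$-connected pattern allows full recovery.

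## 1 Introduction

Let $M^*\in\mathbb R^{m\times n}$ have rank $k$, and suppose we see its entries on a set $\mathcal W$, called the pattern. When $\mathcal W$ is uniformly random and $M^*$ is incoherent, the missing entries can be recovered by convex programming [Candès and Recht, 2009, Gross, 2011] or by nonconvex methods [Jain et al., 2013, Zhao et al., 2015]. The optimal sample size for this model has recently been attained [Hariri, 2026a,b, Yan et al., 2026]. Kelner et al. [2023] recover most rows and columns without incoherence, again from uniform samples. In applications, however, the pattern often reflects communities, geography or experimental design. We would like to know what can be computed from the pattern we actually have.

Existing answers fall into three groups.

- **Algebraic theory** describes which entries a pattern determines for a generic matrix [Singer and Cucuringu, 2010, Király et al., 2015]. It gives no efficient way to compute them, and finding a low rank completion is NP-hard in the worst case [Peeters, 1996].
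- **Exact algorithms for fixed patterns** need special structure. The closest result is that of Bhojanapalli and Jain [2014], for matrices with a strong incoherence property. It requires a regular graph with normalized second singular value $O(1/k)$, which for sparse graphs forces degrees of order $k^2$. Cosse [2026] treats other particular families of graphs.
- **Norm-based learning bounds** allow any sampling distribution [Srebro and Shraibman, 2005, Foygel et al., 2011]. Their error decays only polynomially in the sample size, so they do not give exact entries.

In this paper, we give an algorithm for every pattern, assuming that the factors of $M^*$ have independent isotropic sub-Gaussian rows. Write $\mathrm{cl}_r(\mathcal W)$ for the set of entries that $\mathcal W$ determines up to finitely many values at generic rank $r$. For factors with densities, only entries in $\mathrm{cl}_k(\mathcal W)$ can be recovered. We efficiently recover all of $\mathrm{cl}_K(\mathcal W)$, where $K=k\,\mathrm{polylog}(m+n)$. The pattern needs no expansion, regularity or randomness, and $K$ does not depend on the condition number. To our knowledge, no efficient algorithm was known to be comparable with the algebraic limit on all patterns.

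Our starting point is the analysis of Zhao et al. [2015]. They regard each factor update as an inexact version of an ideal update, and control its error with a fresh batch of entries. An arbitrary pattern has no random entries to split. We instead split the rows and columns, whose factor vectors are independent. The ideal update then becomes a flow problem on the graph, which can be solved under very weak expansion. A rigidity argument shows that a suitable weak expander can be found as long as an entry of $\mathrm{cl}_K(\mathcal W)$ remains unknown.

Several ingredients come from earlier work. The degree-weighted nuclear norm is due to Salakhutdinov and Srebro [2010]. Building a dual certificate by repeated independent corrections is the golfing scheme of Gross [2011]. We also use expander decomposition [Kannan et al., 2004], the linear gluing of affine rigidity [Gortler et al., 2013], the decomposition of Hoeffding [1948], and a Schur multiplier bound of the kind in Mathias [1993]. Our connectivity theorem is an algorithmic counterpart, for matrix completion, of the theorem that highly connected graphs are rigid [Villányi, 2025].

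The results concern noiseless data and patterns that are independent of the factors. The exponents of the logarithms and of the running time are not optimized. Our algorithm uses convex programs, and we make no claim about alternating minimization.

The paper proceeds as follows. §2 describes the model and the algorithm. §3 states the main theorem, and §4 proves it. §5 treats arbitrary sampling distributions and highly connected patterns. The appendices prove the supporting lemmas.

**Notation:** Let $N=m+n$. Rows and columns are *vertices*, and positions are *edges* of a bipartite graph. For an edge set $\mathcal K$, $\mathcal K[\mathcal S]$ denotes the edges with both ends in $\mathcal S$. We write $U_{\mathcal I}$ for a row submatrix, $\mathrm{col}(\cdot)$ for the column space, and $\circ$ for the entrywise product. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The *gap* of a multigraph is the second smallest eigenvalue of its normalized Laplacian.

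## 2 Matrix Completion with an Arbitrary Pattern

**Assumption 1 (Random Factors).** We have $M^*_{ij}=u_i^\top\Sigma v_j$, where $\Sigma\in\mathbb R^{k\times k}$ is fixed and invertible. The vectors $u_1,\dots,u_m,v_1,\dots,v_n$ are independent. For some $\psi\ge1$, each of them, denoted $w$, satisfies
$$\mathbb Eww^\top=I,\qquad \mathbb P(|\langle w,x\rangle|>t)\le2e^{-t^2/\psi^2}\quad\text{for all unit }x\text{ and }t\ge0.$$

The vectors may be discrete, need not be centered, and need not be identically distributed. A common nonsingular second moment matrix on either side can be absorbed into $\Sigma$. The algorithm knows $k$ and $\psi$, but not $\Sigma$ or the distributions.

To define the closure, take generic $x_i,y_j\in\mathbb R^r$ and associate with the edge $(i,j)$ the gradient of $\langle x_i,y_j\rangle$ in all $rN$ variables. Then $\mathrm{cl}_r(\mathcal W)$ consists of the edges whose gradients lie in the span of the gradients of $\mathcal W$. Equivalently, an edge $e\notin\mathcal W$ is in the closure if there is a *stress* $\omega$ supported on $\mathcal W\cup\{e\}$ with $\omega_e\neq0$. A stress is a matrix satisfying
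$$\sum_j\omega_{ij}y_j=0\ \text{ for all }i,\qquad\sum_i\omega_{ij}x_i=0\ \text{ for all }j.\tag{1}$$
Membership is a rank computation, which can be done at a random integer point.

For a sufficiently large absolute integer $C_1$, set
$$\ell=\lceil\psi\log3N\rceil,\quad L=\ell^{C_1},\quad\lambda=\lceil\log_2N\rceil,\quad\gamma=\frac1{128\lambda^2},$$
$$k_1=Lk,\qquad k_2=700\lambda k_1,\qquad\Delta=8k_2.$$

The algorithm maintains a set $\mathcal K$ of known entries and a list of *bodies*. A body is a pair $(\mathcal I,\mathcal J)$ of at least $k_1$ rows and at least $k_1$ columns with $\mathcal I\times\mathcal J\subseteq\mathcal K$. If $U_{\mathcal I}$ and $V_{\mathcal J}$ have rank $k$, the entries of the body reveal $\mathrm{col}(U_{\mathcal I})$ and $\mathrm{col}(V_{\mathcal J})$.

**Definition 1 (Piece).** A piece is a nonempty bipartite graph $H$ without isolated vertices, with each side partitioned into *nodes*. Each node is either a single *free* vertex or a *cluster*. Write $d_i$ for the degree of a vertex and $d_c$ for the total degree of a node $c$. We require:

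1. Every free vertex has degree at least $k_1$.
2. Every cluster $c$ has $d_c\ge k_1\Delta$. Its vertices have degree at most $\Delta$, and no vertex has more than $\Delta$ neighbors in $c$.
3. The multigraph obtained by contracting the nodes has gap at least $\gamma$.

There are three operations. Each adds all entries of the resulting body to $\mathcal K$.

**Absorb.** If a vertex outside a body has at least $k_1$ known edges into it, add the vertex to the body.

**Link.** Take a loopless multigraph on some of the bodies, with minimum degree at least $k_1$ and gap at least $\gamma$. Its edges must be labeled by distinct rows, or by distinct columns, and each label must lie in both end bodies. Replace these bodies by their union.

**Solve.** Take a piece $H\subseteq\mathcal K$ on rows $\mathcal I$ and columns $\mathcal J$, each of whose clusters lies in a body. Let $D_{\rm r},D_{\rm c}$ be its diagonal matrices of row and column degrees. Create the body $(\mathcal I,\mathcal J)$ by solving
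$$\min_X\|D_{\rm r}^{1/2}XD_{\rm c}^{1/2}\|_*\quad\text{subject to}\quad\begin{cases}X_{ij}=M^*_{ij}&\text{for }(i,j)\in H,\\ \mathrm{col}(X_a)\subseteq\mathrm{col}(U_a)&\text{for row clusters }a,\\ \mathrm{col}((X^\top)_b)\subseteq\mathrm{col}(V_b)&\text{for column clusters }b.\end{cases}\tag{2}$$

> **Algorithm 1**
>
> **Input:** the entries of $M^*$ on $\mathcal W$. **Parameters:** $k$, $\psi$, and an integer $K\ge9\Delta$.
>
> Set $\mathcal K\leftarrow\mathcal W$, with no bodies. For each $e\in\mathrm{cl}_K(\mathcal W)$, let $\mathcal S$ be the set of all vertices, and repeat the following while $e\notin\mathcal K$.
>
> 1. Delete vertices of $\mathcal S$, other than the ends of $e$, until $\mathcal S$ is minimal subject to $e\in\mathrm{cl}_K(\mathcal K[\mathcal S])$.
> 2. Perform the Link or Solve operation found by Lemma 3 below.
> 3. Perform Absorb operations until none is possible.
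>
> **Output:** the entries on $\mathcal K$.

## 3 Recovery Analysis

### 3.1 Main Idea

#### 3.1.1 Ideal Corrections

To certify that $M^*$ solves (2), we need a matrix $S$ supported on $H$ with prescribed products $SV$ and $S^\top U$. Consider $S_{ij}=u_i^\top X_{ij}v_j$, where the $X_{ij}$ are $k\times k$ matrices. Then
$$(SV)_{i*}=u_i^\top\sum_jX_{ij}v_jv_j^\top .$$
Replace $v_jv_j^\top$ by its mean $I$, and do the same on the other side. Prescribing the products now amounts to prescribing the row and column sums of the $X_{ij}$. This flow problem has a solution of relative size $O(\gamma^{-1}\log N)$, with no dependence on $k$.

#### 3.1.2 Inexact Corrections

The actual correction differs from the ideal one by a relative error of about $\sqrt{k/\text{degree}}$, provided the $X_{ij}$ are independent of the vectors involved. We obtain this independence by using fresh vertices in each round. The residual then decreases geometrically once the degrees exceed $k\,\mathrm{polylog}\,N$. This splitting occurs only in the proof.

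A body has $k^2$ remaining degrees of freedom, whatever its size. Clusters let us treat it as a single node that needs about $k^2$ edges. This is how the algorithm crosses bottlenecks in the pattern.

### 3.2 Main Results

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, let $\mathcal W$ be any fixed pattern, and let $K$ be an integer with
$$K\ge k(\psi\log3N)^C.\tag{3}$$
With probability at least $1-N^{-10}$, Algorithm 1 outputs every entry in $\mathrm{cl}_K(\mathcal W)$, and all its outputs are exact. It solves $N^{O(1)}$ linear algebra problems and programs of the form (2). If the entries of $M^*$ are fractions whose numerators and denominators have at most $b$ bits, with $b$ known, it runs in time $(Nb)^{O(1)}$.

The converse is the standard Jacobian criterion [Király et al., 2015]. If the factor vectors have densities, then almost surely all the relevant Jacobians have their generic ranks at $(u_i,\Sigma v_j)$. For $e\notin\mathrm{cl}_k(\mathcal W)$, the constant rank theorem gives a curve of matrices of rank at most $k$ that fixes the observations and changes entry $e$. Hence, for such factors and every pattern, with high probability
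$$\mathrm{cl}_K(\mathcal W)\subseteq\{\text{entries computed}\}\subseteq\{\text{entries determined}\}\subseteq\mathrm{cl}_k(\mathcal W).$$

Some assumption on the matrix is necessary. Appending $K$ fully observed zero rows and columns to any instance puts every entry in $\mathrm{cl}_K$, but reveals nothing.

## 4 Proof of Main Results

Choose $C$ so that (3) implies $K\ge9\Delta$. If $K\ge N$, there are no nonzero stresses and nothing to prove. We therefore assume $K<N$, which also makes $N$ larger than any fixed constant we need.

Put $\epsilon=L^{-1/2}$. We write $x\lesssim y$ if $x\le\ell^{O(1)}y$, where the exponent is absolute and independent of $C_1$. We write $X\approx Y$ if $\|X-Y\|\lesssim\epsilon$. Thus $\lambda,\gamma^{-1}\lesssim1$, and a quantity $\lesssim\epsilon$ is below any required inverse power of $\ell$ once $C_1$ is large. "W.h.p." means with failure probability at most $N^{O(1)}e^{-\ell^2}$. We take union bounds only over $N^{O(1)}$ events. By rotating the factors, we assume $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$ with $\sigma_1\ge\dots\ge\sigma_k>0$.

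### 4.1 Proof of Theorem 1

The first two lemmas show that the operations are correct.

**Lemma 1.** For a fixed body, $U_{\mathcal I}$ and $V_{\mathcal J}$ have rank $k$ w.h.p. For a fixed Absorb or Link operation, w.h.p. the new entries can be computed exactly by linear algebra.

**Lemma 2.** For a fixed piece, w.h.p. the objective of every feasible $X$ in (2) exceeds that of $M^*_{\mathcal{IJ}}$ by at least $N^{-5}\|X-M^*_{\mathcal{IJ}}\|_{\rm F}$.

Lemma 1 is proved in Appendix B.2 and Lemma 2 in §4.2.

The next two lemmas show that an operation is always available. Fix a vertex set $\mathcal S$.

- A body is *large* if it has at least $k_2$ vertices in $\mathcal S$.
- A *pin* is a vertex of $\mathcal S$ that lies in at least two large bodies.
- A *bar* is an edge of $\mathcal K[\mathcal S]$ that lies in no large body.
- A vertex is *heavy* if it meets more than $\Delta$ bars.

A nonempty $\mathcal S$ is *tight* if it satisfies two conditions:

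**(T1)** Every vertex of $\mathcal S$ outside the large bodies is heavy.

**(T2)** Every large body with fewer than $k_2/2$ pins has at least $k_2\Delta/4$ ends of bars at its non-pin vertices.

**Lemma 3.** Suppose no Absorb operation is possible, there are at most $N^5$ bodies, and $\mathcal S$ is tight. In polynomial time, without reading any values, we can find a Link or a Solve operation. In the second case, the operation and the subsequent absorptions strictly increase the number of edges on $\mathcal S$ that lie in large bodies.

**Lemma 4.** Suppose no Absorb operation is possible and $e\notin\mathcal K$. Let $\mathcal S$ be minimal among the sets that contain the ends of $e$ and satisfy $e\in\mathrm{cl}_K(\mathcal K[\mathcal S])$. Then $\mathcal S$ is tight.

Both are proved in Appendix A.

*Proof of Theorem 1.* Perform each closure test at a random integer point with $N$-bit coordinates. By the Schwartz–Zippel lemma, all of the polynomially many tests are correct w.h.p.

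Consider the run with correct tests. Lemmas 3 and 4 show that it never gets stuck. For each $e$, the set $\mathcal S$ takes at most $N$ values, and for each value there are at most $mn$ Solve operations. So there are at most $N^5$ Solve operations, and at most $N^5$ bodies at any time. Each Link decreases the number of bodies, and each body absorbs at most $N$ vertices. The total number of operations is therefore polynomial.

This sequence of operations does not depend on the factors. Lemmas 1 and 2 and a union bound show that every computed entry is exact.

For rational data, the feasible set of (2) is a rational affine space, and the solution has Frobenius norm at most $N2^b$. The objective is convex, $N$-Lipschitz up to a factor $\sqrt N$, and computable to any precision. The ellipsoid method therefore finds a feasible point with objective error below $N^{-5}2^{-2b-2}$ in polynomial time [Grötschel et al., 1988]. By Lemma 2, continued fractions recover each entry exactly. All stored values are entries of $M^*$, so their bit lengths do not grow. □

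### 4.2 Proof of Lemma 2

Fix the piece and restrict all matrices to its vertices. We use $a$ for row nodes and $b$ for column nodes, and $e(\cdot,\cdot)$ counts edges. Definition 1 gives
$$e(i,b)\le\frac{d_b}{Lk},\qquad d_i\le\frac{|H|}{Lk},\qquad d_i\le\frac{d_a}{Lk}\ \text{ if $i$ lies in a cluster }a,\tag{4}$$
and the same with rows and columns exchanged.

**Contracted matrices.** Put $\alpha_i=1$ for a free row and $\alpha_i=u_i$ for a clustered row. Let $\mathsf P_{\rm r}$ be block diagonal over the row nodes, where block $a$ has rows $\alpha_i^\top/\sqrt{d_a}$ for $i\in a$. Define $\beta_j$ and $\mathsf P_{\rm c}$ likewise for columns. For a matrix $S$, set
$$\widehat S=\mathsf P_{\rm r}^\top S\mathsf P_{\rm c}.$$
Also set
$$\widetilde U=(D_{\rm r}/|H|)^{1/2}U,\quad\widetilde V=(D_{\rm c}/|H|)^{1/2}V,\quad G_U=\widetilde U^\top\widetilde U,\quad G_V=\widetilde V^\top\widetilde V.$$

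**Residuals.** For vectors $f_{ij}\in\mathbb R^k$ indexed by the edges of $H$, define the norm
$$\nu(f)^2=\max\left\{\max_{ij}\frac{\|f_{ij}\|^2}k,\ \max_j\frac{\|\sum_if_{ij}f_{ij}^\top\|}{d_j+k},\ \max_b\frac{\|\sum_{j\in b}\sum_if_{ij}f_{ij}^\top\|}{d_b}\right\}.$$
For a family indexed by rows, take $f_{ij}=f_i$. For a family indexed by columns, use the transposed definition.

The *forces* of $S$ at free vertices and its *moments* at clusters $c$ are
$$p_i=\frac1{d_i}\sum_jS_{ij}v_j,\qquad p_j=\frac1{d_j}\sum_iS_{ij}u_i,\qquad P_c=\frac1{d_c}\sum_{(i,j)\text{ meeting }c}S_{ij}u_iv_j^\top.$$
These sums run over all positions, not only those in $H$. Forces at clustered vertices are set to zero. Define the seminorm $[S]$ as the maximum of $\nu$ of the row forces, $\nu$ of the column forces, and all $\|P_c\|$.

Our first approximation to the certificate is the matrix $A$ with $A_{ij}=\langle u_i,v_j\rangle$ on $H$ and zero elsewhere.

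**Lemma 5.** W.h.p. $\nu(u),\nu(v)\lesssim1$, the matrices $G_U$, $G_V$, $\mathsf P_{\rm r}^\top D_{\rm r}\mathsf P_{\rm r}$ and $\mathsf P_{\rm c}^\top D_{\rm c}\mathsf P_{\rm c}$ are all $\approx I$, and $\sigma_{k+1}(\widehat A)\le1-0.9\gamma$.

The next lemma compares an inexact correction with the ideal one.

**Lemma 6.** Fix a subgraph $H'\subseteq H$ with edge counts $e'$, and matrices $X_{ab}$ with $\|X_{ab}\|\lesssim1$. Let $S_{ij}=u_i^\top X_{ab}v_j$ on the edges of $H'$ between $a$ and $b$, and zero elsewhere. Put
$$\bar X_a=\frac1{d_a}\sum_be'(a,b)X_{ab},\qquad\bar X_b=\frac1{d_b}\sum_ae'(a,b)X_{ab}.$$
W.h.p. $\|\widehat S\|\lesssim1$ and $P_c\approx\bar X_c$ for all clusters. The forces at free vertices differ from $\bar X_i^\top u_i$ and $\bar X_jv_j$ by families with $\nu\lesssim\epsilon$.

Let $T=40\lambda$. We split the rows into $T$ groups $g$ and the columns into $T$ groups $h$. A superscript $gh$ denotes restriction to $g\times h$.

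**Lemma 7.** There is a fixed choice of groups with the following properties.

1. Each group carries a fraction $\approx1/T$ of the total degree of its side, and of each cluster on its side.
2. Each free vertex sends a fraction $\approx1/T$ of its edges to each opposite group. Each cluster has a fraction $\approx1/T^2$ of its edges in each $H^{gh}$.
3. Each contracted multigraph $H^{gh}$ has gap at least $\gamma/2$.

A random matrix *belongs to* a collection of groups if it is supported on their rows and columns and is a function of their factor vectors.

**Lemma 8.** Suppose $S$ belongs to a fixed collection $\mathcal G$, and let $g,h\notin\mathcal G$ be a row group and a column group. There is a matrix $\Lambda$, supported on $H$ and belonging to $\mathcal G\cup\{g,h\}$, such that w.h.p.
$$[S-\Lambda]\le\tfrac12[S],\qquad\|\widehat\Lambda\|\lesssim[S].$$

If $S$ belongs to at most $T/2$ groups on each side, we can apply Lemma 8 $T/2$ times. This gives $\Lambda$ supported on $H$ with
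$$[S-\Lambda]\le N^{-20}[S],\qquad\|\widehat\Lambda\|\lesssim[S].\tag{5}$$

The certificate must match the polar factor $O$ of $\widetilde U\Sigma\widetilde V^\top$, obtained by replacing its nonzero singular values by one. This matrix depends on all the groups. The last lemma shows that its joint dependence on many groups is negligible, uniformly in $\Sigma$.

**Lemma 9.** There are matrices $Q_{\mathcal G}$, each a function of the vectors in the collection $\mathcal G$, and a number $\theta\lesssim\epsilon$ with the following property. We have $Q_\emptyset=I$, and w.h.p.
$$O=\widetilde U\Big(\sum_{\mathcal G}Q_{\mathcal G}\Big)\widetilde V^\top,\qquad\|Q_{\mathcal G}\|\le\theta^{|\mathcal G|}.$$

Lemmas 5–9 are proved in Appendix B.

*Proof of Lemma 2.* **Step 1: the certificate.** Let $S^*=D_{\rm r}^{1/2}OD_{\rm c}^{1/2}$. By Lemma 9,
$$S^*-A=\sum_{g,h}(S_\emptyset^{gh}-A^{gh})+\sum_{g,h}\sum_{\mathcal G\ne\emptyset}S_{\mathcal G}^{gh},\qquad(S_{\mathcal G})_{ij}=\frac{d_id_j}{|H|}u_i^\top Q_{\mathcal G}v_j.\tag{6}$$
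Put $G_h=|H|^{-1}\sum_{j\in h}d_jv_jv_j^\top$ and $G_{ag}=d_a^{-1}\sum_{i\in a\cap g}d_iu_iu_i^\top$. Lemma 7 and the concentration bound in Lemma 12(b) give $G_h\approx I/T$ and, for clusters, $G_{ag}\approx I/T$.

The row forces of $S_{\mathcal G}^{gh}$ are $G_hQ_{\mathcal G}^\top u_i$ for free $i\in g$, and its row moments are $G_{ag}Q_{\mathcal G}G_h$. The columns are symmetric. Hence $[S_{\mathcal G}^{gh}]\lesssim\theta^{|\mathcal G|}$. Lemma 6 with $X_{ab}=I$ and Lemma 7 also give $[S_\emptyset^{gh}-A^{gh}]\lesssim\epsilon$.

The terms of (6) with $|\mathcal G|>T/4$ have total seminorm $\lesssim4^T\theta^{T/4}$, which is at most $N^{-20}$. Apply (5) to each remaining term. There are $N^{O(1)}$ of them, and their seminorms sum to
$$\lesssim\epsilon+(1+\theta)^{2T}-1\lesssim\epsilon.$$
Adding the corrections to $A$ gives a matrix $Y$ supported on $H$ with
$$[Y-S^*]\le N^{-19},\qquad\sigma_{k+1}(\widehat Y)\le1-0.8\gamma.\tag{7}$$

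**Step 2: the tangent space.** Let $\Pi_{\rm r},\Pi_{\rm c}$ be the orthogonal projections onto the ranges of $D_{\rm r}^{1/2}\mathsf P_{\rm r}$ and $D_{\rm c}^{1/2}\mathsf P_{\rm c}$. These ranges contain the columns of $\widetilde U$ and $\widetilde V$. Put
$$\widetilde S=\Pi_{\rm r}D_{\rm r}^{-1/2}SD_{\rm c}^{-1/2}\Pi_{\rm c}.$$
Then $\widetilde{S^*}=O$. By Lemma 5, the singular values of $\widetilde S$ are within a factor $1\pm\gamma/10$ of those of $\widehat S$.

Let $\mathcal P$ be the orthogonal projection onto the matrices of the form $\widetilde UX+X'\widetilde V^\top$, and let $\mathcal P_\perp$ be its complement. We have
$$\|\mathsf P_{\rm r}^\top SV\|^2=\Big\|\sum_{i\text{ free}}d_ip_ip_i^\top+\sum_{a\text{ cluster}}d_aP_a^\top P_a\Big\|\le2|H|[S]^2.$$
Thus $\|\widetilde S\widetilde V\|\le2[S]$, and likewise $\|\widetilde S^\top\widetilde U\|\le2[S]$. It follows that
$$\|\mathcal P\widetilde S\|_{\rm F}\le6\sqrt k\,[S]\le N[S].\tag{8}$$

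By (7) and (8), $\widetilde Y$ is within $N^{-18}$ of $O+\mathcal P_\perp\widetilde Y$ in Frobenius norm. The singular values of this last matrix consist of $k$ ones and those of $\mathcal P_\perp\widetilde Y$. Therefore
$$\|\mathcal P_\perp\widetilde Y\|\le1-\gamma/2.$$

**Step 3: growth.** Let $M^*+Z$ be feasible and put $Z'=D_{\rm r}^{1/2}ZD_{\rm c}^{1/2}$. The cluster constraints give $Z'=\Pi_{\rm r}Z'\Pi_{\rm c}$. So $\langle\widetilde S,Z'\rangle=\langle S,Z\rangle$ for every $S$, and this is zero when $S$ is supported on $H$.

Apply (5) to each matrix unit $E_{ij}$, for which $[E_{ij}]\lesssim k$. Since $Lk<N$, the correction satisfies $[E_{ij}-\Lambda]\le N^{-19}$ and $\|\widetilde E_{ij}-\widetilde\Lambda\|\le N$. By (8),
$$|Z_{ij}|=|\langle\widetilde E_{ij}-\widetilde\Lambda,Z'\rangle|\le N^{-18}\|Z'\|_{\rm F}+N\|\mathcal P_\perp Z'\|_*.$$
Since $\|Z'\|_{\rm F}\le|H|\max|Z_{ij}|$ and $|H|\le N^2/4$, we obtain $\|Z'\|_{\rm F}\le N^3\|\mathcal P_\perp Z'\|_*$.

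Finally, the subgradient inequality for the nuclear norm and $\langle\widetilde Y,Z'\rangle=0$ show that the objective increases by at least
$$\langle O-\widetilde Y,Z'\rangle+\|\mathcal P_\perp Z'\|_*\ge\frac\gamma2\|\mathcal P_\perp Z'\|_*-N^{-18}\|Z'\|_{\rm F}\ge N^{-5}\|Z\|_{\rm F}.\qquad\square$$

## 5 Extensions to Arbitrary Distributions and Connected Patterns

Throughout this section, Assumption 1 holds and $K$ satisfies (3). The running times are as in Theorem 1.

**Theorem 2.** Let $\mathcal D$ be any fixed distribution on positions, unknown to the algorithm. Let $\mathcal W$ consist of $d$ independent draws from $\mathcal D$, independent of the factors. The probability that Algorithm 1 fails to output the exact entry at one further independent draw is at most
$$\frac{K(m+n)}{d+1}+N^{-10}.$$

*Proof.* The gradients associated with the $d+1$ draws lie in a space of dimension $KN$. So at most $KN$ of them lie outside the span of the others. By exchangeability, the last draw is outside $\mathrm{cl}_K(\mathcal W)$ with probability at most $KN/(d+1)$. Now apply Theorem 1 conditionally on $\mathcal W$. □

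**Theorem 3.** If a fixed pattern $\mathcal W$ is $K^2$-vertex-connected on all $N$ vertices, the same operations recover all of $M^*$ with probability at least $1-N^{-10}$.

*Proof.* Keep $\mathcal S$ equal to the set of all vertices, and repeat steps 2 and 3 of Algorithm 1 until one body contains every vertex. By the proof of Theorem 1, it suffices to check that $\mathcal S$ is tight until then.

Condition (T1) holds because all degrees are at least $K^2$. Suppose a large body violates (T2). It has fewer than $3k_2/4$ vertices that are pins or heavy, so it contains a vertex $w$ that is neither. By Menger's theorem, $K^2$ internally disjoint paths join $w$ to a vertex outside the body. Each path first leaves the body either from a pin or along a bar at a non-pin vertex. Hence $K^2<k_2/2+k_2\Delta/4$, a contradiction. □

The order $k^2$ is necessary. Take two disjoint complete bipartite graphs with $k^2$ vertices on each side. Join rows of the first to columns of the second by a matching of $k^2-1$ edges. This pattern is $(k^2-1)$-connected. Replacing $(u_i,\Sigma v_j)$ by $(Gu_i,G^{-\top}\Sigma v_j)$ in the first part preserves its entries, and the matching imposes only $k^2-1$ linear conditions on $G$. So a line of choices through $G=I$ remains, and for factors with densities the completion is almost surely not unique.

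## 6 Conclusion

For random factors that are independent of the pattern, the entries we can compute efficiently match those that are algebraically determined, up to a polylogarithmic factor in the rank. This holds for every pattern and every condition number. We leave open whether the factor can be made constant, how noise propagates through the operations, and whether factorized gradient methods can replace program (2).

## A Lemmas for Theorem 1 (Combinatorial Part)

### A.1 Proof of Lemma 3

We first extract an expander from a dense multigraph.

**Lemma 10.** Suppose a loopless multigraph has $s$ edges, where $0<s\le N^2/2$, and positive node weights with sum at most $s/2$. In polynomial time we can find a nonempty subgraph with gap at least $\gamma$ in which every node has degree at least its weight.

*Proof.* Maintain a partition of the nodes, initially with one part. Delete any node whose degree within its part is below its weight. If a part has gap below $\gamma$, the algorithmic Cheeger inequality finds a cut with at most $\sqrt{2\gamma}=1/(8\lambda)$ times as many edges as the volume of its smaller side. Delete these edges and split the part.

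Node deletions remove fewer than $s/2$ edges. Charge each cut to the edge ends on its smaller side. Each of the $2s$ ends is charged at most $2\lambda$ times, so the cuts remove at most $s/2$ edges. Some edge survives, and its final part has the required properties. □

*Proof of Lemma 3.* Let $q\le N^5$ be the number of large bodies.

**Case 1: $q>0$ and at least $q/2$ large bodies have at least $k_2/2$ pins.** On one side, say the rows, there are at least $qk_2/8$ incidences between pins and large bodies. Group these pins dyadically by the number of large bodies containing them. For some integer $t\ge2$, at least $qk_2/(80\lambda t)$ pins lie in between $t$ and $2t$ large bodies.

Keep each large body independently with probability $2/t$. Each of these pins lies in at least two kept bodies with probability at least $1/2$, because $\mathrm{Bin}(t,2/t)$ has median $2$. The expected number of such pins, minus $2k_1$ times the expected number of kept bodies, is at least
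$$\frac qt\Big(\frac{k_2}{160\lambda}-4k_1\Big)>0.$$
The method of conditional expectations finds a choice with a positive difference. Let each such pin label one edge between two kept bodies containing it. Lemma 10 with weights $k_1$ gives a Link operation.

**Case 2: otherwise.** Let $s$ be the number of bars. Tightness gives $s>0$ and $2s\ge qk_2\Delta/8$. Make each heavy vertex a free node of weight $k_2$. There are at most $2s/\Delta$ of these.

By (T1), every other vertex of $\mathcal S$ can be assigned to a large body containing it. The rows assigned to a body form a cluster, and so do the columns. Give each cluster weight $k_1\Delta$. The total weight is at most
$$\frac{2sk_2}\Delta+2qk_1\Delta\le\frac s4+\frac{32sk_1}{k_2}\le\frac s2.$$
Apply Lemma 10 to the contracted graph of bars, and discard isolated vertices.

Clustered vertices are not heavy, so their degrees are at most $\Delta$. A vertex inside a large body has no bars into it, and a vertex outside has fewer than $k_1$, since it cannot be absorbed. We therefore have a piece and a Solve operation.

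If the piece has a free vertex, the new body has at least $k_2$ vertices in $\mathcal S$. Otherwise it contains a cluster, and hence at least $k_1$ vertices on one side of a large body. It then absorbs the other side of that body, and after that the whole body. In both cases a former bar now lies in a large body. □

### A.2 Proof of Lemma 4

**Lemma 11.** Let $F$ be a bipartite graph with degrees at most $\Delta$ and at most $\Delta^2$ edges. If $K'>8\Delta$, then for generic $x_i,y_j\in\mathbb R^{K'}$ the matrices $x_iy_j^\top$, $(i,j)\in F$, are linearly independent.

*Proof.* Stack the vectors as rows of $X$ and $Y$. A dependence is a matrix $\omega$ supported on $F$, of some rank $r\ge1$, with $X^\top\omega Y=0$. Put $\rho=\min(r,K')$. A matrix of rank $r$ is determined by $r$ rows and $r$ columns through an invertible submatrix. So the possible $\omega$ form a semialgebraic set of dimension at most $\min(2r\Delta,\Delta^2)\le2\rho\Delta$.

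Fix $\omega$. The condition $\mathrm{rank}(X^\top\omega)\le\rho/2$ has codimension at least $(K'-\rho/2)(r-\rho/2)\ge K'\rho/4$. For any other $X$, the equation places more than $K'\rho/2$ independent linear conditions on $Y$. Since $K'\rho/4>2\rho\Delta$, the union of the solution sets over all $\omega$ has positive codimension. □

*Proof of Lemma 4.* Take the vectors in (1) to be independent Gaussians in $\mathbb R^K$. We use only finitely many general position properties, and they all hold almost surely. Let $\omega$ be a stress on $\mathcal K[\mathcal S]\cup\{e\}$ with $\omega_e\ne0$.

By minimality, every vertex of $\mathcal S$ meets the support of $\omega$. By (1), it then meets at least $K+1$ support edges, of which at least $K>\Delta$ are known. This proves (T1).

Suppose a large body violates (T2), and let $\mathcal I,\mathcal J$ be its rows and columns in $\mathcal S$. Call one of these vertices *special* if it is a pin, is heavy, or is an end of $e$. Let $\mathcal I',\mathcal J'$ be the special rows and columns. There are fewer than $3k_2/4+2\le k_2$ of them, so some vertex of $\mathcal I\cup\mathcal J$ is not special.

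From (1),
$$\sum_{i\in\mathcal I,\,j\notin\mathcal J}\omega_{ij}x_iy_j^\top-\sum_{i\notin\mathcal I,\,j\in\mathcal J}\omega_{ij}x_iy_j^\top=0.\tag{9}$$
Let $F$ be the set of known edges in $\mathcal S$ that leave the body from a nonspecial vertex. These are bars, so $|F|<k_2\Delta/4\le\Delta^2$. Their inner ends are not heavy and their outer ends cannot be absorbed, so $F$ has degrees at most $\Delta$.

Project the $x$ vectors onto a subspace of dimension $K-k_2>8\Delta$ orthogonal to the special row vectors. Do the same for the $y$ vectors. Only the edges of $F$ remain in (9), and the projected vectors at their ends are conditionally independent Gaussians. By Lemma 11, $\omega$ vanishes on $F$.

Let $\omega^0$ be the restriction of $\omega$ to $\mathcal I\times\mathcal J$. It follows that $\omega^0Y_{\mathcal J}$ vanishes outside the rows $\mathcal I'$, and $X_{\mathcal I}^\top\omega^0$ vanishes outside the columns $\mathcal J'$. Call the remaining submatrices $P$ and $P'$. They satisfy $X_{\mathcal I'}^\top P=P'Y_{\mathcal J'}$.

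Both $X_{\mathcal I'}$ and $Y_{\mathcal J'}$ have independent rows. Put $\omega'=(X_{\mathcal I'}^\top)^\dagger P'$. Then $\omega'Y_{\mathcal J'}=P$. Multiplying on the left by $X_{\mathcal I'}^\top$ and canceling $Y_{\mathcal J'}$ gives $X_{\mathcal I'}^\top\omega'=P'$.

Replacing $\omega^0$ by $\omega'$ therefore preserves (1). The replacement uses only known edges and leaves $\omega_e$ unchanged. The new stress avoids every nonspecial vertex of the body, which contradicts minimality. □

## B Lemmas for Theorem 1 (Probabilistic Part)

We use two standard inequalities.

- **Matrix Bernstein** [Tropp, 2012]. Let $Z_j$ be independent centered $p\times q$ matrices with $\|Z_j\|\le\rho$, and suppose $\|\sum\mathbb EZ_jZ_j^\top\|$ and $\|\sum\mathbb EZ_j^\top Z_j\|$ are at most $\rho^2$. Then $\mathbb P(\|\sum Z_j\|>t\rho)\le(p+q)\exp(-t^2/(2+2t/3))$.
- **Schur's inequality.** If $X\succeq0$, then $\|X\circ Y\|\le\max_iX_{ii}\,\|Y\|$.

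### B.1 Concentration

**Lemma 12.** Let $w_j\in\mathbb R^k$ be at most $N$ independent vectors as in Assumption 1, with sub-Gaussian parameter at most $\ell$. All matrices below are fixed, with $k$ columns and at most $N^2$ rows. Each statement holds w.h.p.

(a) $\|\sum_jB_j(w_jw_j^\top-I)B_j'^\top\|\lesssim s$, where
$$s^2=\max\Big\{\Big\|\sum_j\|B_j'\|_{\rm F}^2B_jB_j^\top\Big\|,\ \Big\|\sum_j\|B_j\|_{\rm F}^2B_j'B_j'^\top\Big\|,\ \max_j\|B_j\|_{\rm F}^2\|B_j'\|_{\rm F}^2\Big\}.$$

(b) If $X_j$ is $k\times k$, $\sum_j\|X_j\|\lesssim1$ and $\max_j\|X_j\|\lesssim1/(Lk)$, then $\sum_jX_jw_jw_j^\top\approx\sum_jX_j$.

(c) If $\|\sum_jB_jB_j^\top\|\lesssim1$ and $\max_j\|B_j\|_{\rm F}^2\lesssim\delta\le1$, then $\|\sum_jB_j(w_jw_j^\top-I)B_j^\top\|\lesssim\sqrt\delta$.

*Proof.* Apply the tail bound to each row of $B_j$ and $B_j'$. Except with probability $4N^2e^{-\ell^4}$, we have $\|B_jw_j\|\le\ell^3\|B_j\|_{\rm F}$ and $\|B_j'w_j\|\le\ell^3\|B_j'\|_{\rm F}$. Let $Z_j$ equal $B_jw_jw_j^\top B_j'^\top$ on this event and zero otherwise.

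Then $\|Z_j\|\le\ell^6s$ and $\mathbb EZ_jZ_j^\top\preceq\ell^6\|B_j'\|_{\rm F}^2B_jB_j^\top$, with the symmetric bound for $Z_j^\top Z_j$. By Cauchy–Schwarz and the sub-Gaussian fourth moments, truncation changes each mean by at most $s/N$. Matrix Bernstein gives (a). Taking $B_j=X_j$ and $B_j'=I$ gives (b), and taking $B_j'=B_j$ gives (c). □

Apply (c) with $\delta=1$ to each term in the definition of $\nu$. By (4), the weights involved are at most $1/k$ and sum to at most one. Hence, for fixed matrices $X_{ib}$, w.h.p.
$$f_{ij}=X_{ib}u_i\ \ (j\in b)\quad\Longrightarrow\quad\nu(f)\lesssim\max\|X_{ib}\|.\tag{10}$$
Setting some of the $f_{ij}$ to zero preserves this bound. Parts (b) and (c) also give, w.h.p.,
$$\nu(u)\lesssim1,\qquad G_U\approx I,\qquad\mathsf P_{\rm r}^\top D_{\rm r}\mathsf P_{\rm r}\approx I,\qquad\Big\|\sum_{i\in a,\,i\sim j}u_iu_i^\top\Big\|\lesssim\Delta\tag{11}$$
for every row cluster $a$ and column $j$. The same holds with rows and columns exchanged.

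### B.2 Proof of Lemma 1

By Lemma 12(b), any fixed set of $k_1$ factor vectors spans $\mathbb R^k$ w.h.p. This proves the first claim. It also handles Absorb: the new row or column lies in a known $k$-dimensional space, and its known coordinates determine it.

For Link, suppose the labels are rows. Let $\mathcal L$ be the Laplacian of the multigraph, and let $t_i$ be the signed incidence vector of the edge labeled $i$. The gap and degree bounds give $t_i^\top\mathcal L^\dagger t_i\le2/(\gamma k_1)$. Apply Lemma 12(c) with $B_i=((\mathcal L^\dagger)^{1/2}t_i)\otimes I_k$ and $\delta=1/L$. It shows that $\sum_it_it_i^\top\otimes u_iu_i^\top$ has the same kernel as $\mathcal L\otimes I_k$.

Let $\mathcal I$ be the union of the row sets. Consider a vector on $\mathcal I$ whose restriction to each body $\mathcal B$ lies in that body's column space. Its coordinates there are $\langle u_i,z_{\mathcal B}\rangle$ for some $z_{\mathcal B}$. Each edge gives $\langle u_i,z_{\mathcal B}-z_{\mathcal B'}\rangle=0$, so all the $z_{\mathcal B}$ are equal. These vectors therefore form exactly $\mathrm{col}(U_{\mathcal I})$, which we can compute. Each column of each body has a unique extension in this space. □

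### B.3 Proofs of Lemmas 5 and 6

We average over one side at a time.

**Lemma 13.** For fixed matrices $B_j$ as in Lemma 12, let $\mathsf B$ and $\mathsf C$ have column blocks
$$\mathsf B_b=d_b^{-1/2}\sum_{j\in b}B_j,\qquad\mathsf C_b=d_b^{-1/2}\sum_{j\in b}B_jv_j\beta_j^\top.$$
Suppose that
$$\|B_j\|_{\rm F}^2\lesssim\frac{d_j}L,\qquad\Big\|\sum_{b\text{ cluster}}\frac k{d_b}\sum_{j\in b}B_jB_j^\top\Big\|\lesssim\frac1L,\qquad\|\mathsf B\|\lesssim1.\tag{12}$$
Then $\mathsf C\mathsf C^\top\approx\mathsf B\mathsf B^\top$ w.h.p.

*Proof.* Lemma 12(c) with $\delta=1/L$ handles the free columns. On the clusters, $\mathsf C-\mathsf B$ equals $\sum_b\sum_{j\in b}d_b^{-1/2}B_j(v_jv_j^\top-I)J_b^\top$, where $J_b$ embeds $\mathbb R^k$ as block $b$. Consider the three quantities in Lemma 12(a). The first is $\lesssim1/L$ by (12). The second is $\max_b\sum_{j\in b}\|B_j\|_{\rm F}^2/d_b\lesssim1/L$. The third is $\lesssim1/L^2$ by (4). So this difference is $\approx0$. □

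**Lemma 14.** Fix row vectors satisfying (11), and an edge family $f$ with $\nu(f)\lesssim1$. Let $S_{ij}=\langle f_{ij},v_j\rangle$ on $H$ and zero elsewhere. With sums over edges, define
$$\mathsf B_{ab}=\frac1{\sqrt{d_ad_b}}\sum_{i\in a,\,j\in b}\alpha_if_{ij}^\top,\qquad\Theta_b=\frac1{d_b}\sum_{j\in b}\sum_iu_if_{ij}^\top.$$
Then $\|\Theta_b\|\lesssim1$, and each free column has force $\Theta_jv_j$. W.h.p. $\widehat S\widehat S^\top\approx\mathsf B\mathsf B^\top$, $\|\widehat S\|\lesssim1$, and $P_b\approx\Theta_b$ for every column cluster. Only the $v_j$ that meet the support of $f$ need to be random.

*Proof.* Let $B_j$ have row blocks $d_a^{-1/2}\sum_{i\in a,\,i\sim j}\alpha_if_{ij}^\top$. Then $\widehat S$ is the matrix $\mathsf C$ of Lemma 13, and we check (12).

The squared Frobenius norm of block $a$ is $\lesssim ke(a,j)/d_a$ if $a$ is free. By (11), it is $\lesssim\Delta ke(a,j)/d_a$ if $a$ is a cluster. Both bounds are at most $e(a,j)/L$, which gives the first condition.

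For a unit vector $x=(x_a)$, put $t_i=\langle\alpha_i,x_a\rangle/\sqrt{d_a}$ for $i\in a$. By (11), $\sum_id_it_i^2\le2$. Since $B_j^\top x=\sum_{i\sim j}t_if_{ij}$, the bound on $\nu(f)$ gives
$$\|B_j^\top x\|^2\lesssim(d_j+k)\sum_{i\sim j}t_i^2,\qquad\Big\|\sum_{j\in b}B_j^\top x\Big\|^2\lesssim d_b\sum_{j\in b}\sum_{i\sim j}t_i^2.$$
On clusters, $k(d_j+k)/d_b\le2/L$. Summing gives the other two conditions, and hence the claims about $\widehat S$.

Next, $\|\Theta_b\|\le\nu(u)\nu(f)$, and the formula for free columns is immediate. For a cluster $b$, put $Y_j=\sum_iu_if_{ij}^\top$, so that $P_b=d_b^{-1}\sum_{j\in b}Y_jv_jv_j^\top$. We have
$$Y_jY_j^\top\preceq\Big\|\sum_if_{ij}f_{ij}^\top\Big\|\sum_{i\sim j}u_iu_i^\top.$$
Thus $\|Y_j\|\lesssim\Delta$ and $\|\sum_{j\in b}Y_jY_j^\top\|\lesssim\Delta d_b$. Lemma 12(a), with $B_j=Y_j/d_b$ and $B_j'=I$, applies with $s^2\lesssim k\Delta/d_b\le1/L$. □

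*Proof of Lemma 5.* In view of (11), only the singular value bound remains. Lemma 14 with $f_{ij}=u_i$ gives $\widehat A\widehat A^\top\approx\mathsf B\mathsf B^\top$.

Let $W_{ab}=e(a,b)/\sqrt{d_ad_b}$, so that $\|W\|=1$ and $\sigma_2(W)\le1-\gamma$. Apply Lemma 13 on the row side, with $B_i=(e(i,b)/\sqrt{d_b})_b\otimes I_k$. Its random matrix is $\mathsf B^\top$, and its fixed matrix is $W^\top\otimes I_k$. Conditions (12) follow from (4) and
$$\|B_i\|_{\rm F}^2=k\sum_b\frac{e(i,b)^2}{d_b}\le\frac{d_i}L,\qquad B_iB_i^\top\preceq d_i\,\mathrm{diag}\Big(\frac{e(i,b)}{d_b}\Big)\otimes I_k.$$
Hence $\mathsf B^\top\mathsf B\approx W^\top W\otimes I_k$. By Weyl's inequality, $\sigma_{k+1}(\widehat A)^2$ exceeds $(1-\gamma)^2$ by at most a quantity $\lesssim\epsilon$. □

*Proof of Lemma 6.* Take $f_{ij}=X_{ab}^\top u_i$ on $H'$ and zero elsewhere. By (10), Lemma 14 applies. By Lemma 12(b) and (4),
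$$\Theta_b=\frac1{d_b}\sum_a\sum_{i\in a}e'(i,b)u_iu_i^\top X_{ab}\approx\bar X_b.$$
This proves the claims about $\widehat S$ and the column moments. The errors $\Theta_j-\bar X_j$ depend only on the row vectors. So the transposed form of (10) bounds the family $(\Theta_j-\bar X_j)v_j$. The rows are symmetric. □

### B.4 Proof of Lemma 7

Assign the vertices to groups independently and uniformly. Fix $g,h$ and consider the scalar factors
$$u_i=\sqrt T\,\mathbf 1\{i\in g\},\qquad v_j=\sqrt T\,\mathbf 1\{j\in h\}.$$
They are independent and isotropic, with sub-Gaussian parameter at most $2\sqrt T\le\ell$. A piece remains a piece when $k$ is replaced by $1$, so the preceding results apply to these factors.

Lemma 12(b) gives the first property and the statement about free vertices. Let $d_c'$ denote degrees in $H^{gh}$. For a cluster, the moment of $A$ is $T^2d_c'/d_c$, which is $\approx1$ by Lemma 6. Finally, after removing zero rows and columns, $\widehat A$ is the normalized biadjacency matrix of the contracted $H^{gh}$, multiplied on both sides by diagonal matrices $\approx I$. Lemma 5 gives the gap. A union bound over $g,h$ shows that a suitable assignment exists. □

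### B.5 Proof of Lemma 8

Condition on the vectors in $\mathcal G$. If $[S]=0$, take $\Lambda=0$. Otherwise scale so that $[S]=1$.

**Step 1: move the forces to fresh vertices.** For a free row $i$ in $\mathcal G$, let $d_i^h$ be its number of neighbors in $h$. On the edges from such rows to $h$, put
$$\Lambda^1_{ij}=\frac{d_i}{d_i^h}\langle p_i,v_j\rangle.$$
Since $d_i/d_i^h\le2T$, Lemma 14 applies. It gives $\|\widehat{\Lambda^1}\|\lesssim1$, forces $\Theta_jv_j$ at the free columns of $h$, and column moments $\approx\Theta_b$. The matrices $\Theta_b$ have norm $\lesssim1$ and depend only on $\mathcal G$.

The force of $\Lambda^1$ at row $i$ is $p_i+r_i$, where
$$r_i=\sum_j\Pi_{ij}(v_jv_j^\top-I)p_i,\qquad\Pi_{ij}=\mathbf 1\{j\in h,\ j\sim i\}/d_i^h.$$
We claim that $\nu(r)\lesssim\epsilon$. Each term in the definition of $\nu(p)$ is the norm of a matrix $F$ with rows $\sqrt{\pi_i}\,p_i^\top$, for some fixed weights $\pi_i\ge0$. Here $\|F\|\le1$ and $\|F\|_{\rm F}^2\le k$. The corresponding matrix for $r$ is $\sum_jB_j(v_jv_j^\top-I)$, where $B_j=\mathrm{diag}(\Pi_{*j})F$.

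Put $\eta=\max_i1/d_i^h\lesssim1/(Lk)$. By Schur's inequality and direct summation,
$$\Big\|\sum_jB_jB_j^\top\Big\|=\|\Pi\Pi^\top\circ FF^\top\|\le\eta,\qquad\sum_j\|B_j\|_{\rm F}^2\le k\eta,\qquad\|B_j\|_{\rm F}^2\le k\eta^2.$$
Lemma 12(a) with $B_j'=I$ proves the claim.

Define $\Lambda^2$ symmetrically, moving the column forces to $g$. It produces matrices $\Theta_a$. On the nodes of $H^{gh}$, put $\Gamma_c=-\Theta_c$ for free nodes and $\Gamma_c=P_c(S)-\Theta_c$ for clusters. These matrices depend only on $\mathcal G$ and have norm $\lesssim1$. Up to errors $\lesssim\epsilon$ in the norms defining $[\cdot]$, the matrix $S'=S-\Lambda^1-\Lambda^2$ has
$$\text{forces }\Gamma_i^\top u_i\text{ on }g,\qquad\text{forces }\Gamma_jv_j\text{ on }h,\qquad\text{moments }\Gamma_c,\tag{13}$$
and no other forces.

**Step 2: balance the two sides.** Compute $U^\top S'V$ by rows. A family $r$ of force errors contributes at most $|H|\nu(u)\nu(r)$ in norm. So (13) and Lemma 12(b) give
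$$\frac{U^\top S'V}{|H|}\approx\frac1{|H|}\Big(\sum_{i\in g\text{ free}}d_iu_iu_i^\top\Gamma_i+\sum_{a\text{ cluster}}d_a\Gamma_a\Big)\approx\frac1{|H|}\sum_ad_a\Gamma_a.$$
Computing by columns gives $|H|^{-1}\sum_bd_b\Gamma_b$ in the same way. The row nodes of $H^{gh}$ satisfy $\sum_ad_a\ge|H|/(2T)$. After subtracting one common matrix of norm $\lesssim\epsilon$ from the $\Gamma_a$, we therefore have
$$\sum_ad_a\Gamma_a=\sum_bd_b\Gamma_b.$$
The matrices still depend only on $\mathcal G$, and (13) still holds.

**Step 3: solve the flow problem.** Let $d_c'$ denote degrees in $H^{gh}$, and put $\phi_c=d_c\Gamma_c/d_c'$, so that $\|\phi_c\|\lesssim1$. Take expectations over a uniform edge $(a,b)$ of the contracted $H^{gh}$. By Step 2, the function $\zeta_a=\phi_a-\mathbb E[\phi_b\mid a]$ has mean zero.

Let $\mathcal R$ be the two-step random walk on the row nodes. By Lemma 7, its distribution after $t$ steps is within $\min\{2,N(1-\gamma/2)^{2t}\}$ of stationarity in $\ell_1$. Hence $\xi=\sum_{t\ge0}\mathcal R^t\zeta$ satisfies $\max_a\|\xi_a\|\lesssim1$. Set
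$$X_{ab}=\phi_b+\xi_a-\mathbb E[\xi\mid b].$$
Then $\mathbb E[X\mid b]=\phi_b$. Since $\xi-\mathcal R\xi=\zeta$, also $\mathbb E[X\mid a]=\phi_a$. In the notation of Lemma 6, $\bar X_c=\Gamma_c$.

Put $\Lambda^3_{ij}=u_i^\top X_{ab}v_j$ on $H^{gh}$. It involves only the vectors in $g$ and $h$, and these are independent of the $X_{ab}$. Lemma 6 gives $\|\widehat{\Lambda^3}\|\lesssim1$ and $[S'-\Lambda^3]\lesssim\epsilon$. Take $\Lambda=\Lambda^1+\Lambda^2+\Lambda^3$. □

### B.6 Proof of Lemma 9

Suppose that
$$R^\top G_UR=G_V,\qquad R\Sigma\text{ is symmetric and positive definite}.\tag{14}$$
Then $O'=\widetilde URG_V^{-1}\widetilde V^\top$ is the polar factor. Indeed, $O'^\top O'$ is the projection onto $\mathrm{col}(\widetilde V)$, and $O'(\widetilde U\Sigma\widetilde V^\top)^\top=\widetilde UR\Sigma\widetilde U^\top\succeq0$. We solve (14) analytically near $G_U=G_V=I$.

Define $\mathcal T(Y)_{st}=\sigma_sY_{st}/(\sigma_s+\sigma_t)$. We first bound this map in spectral norm. The matrix
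$$\Xi_{st}=\frac{\min(\sigma_s,\sigma_t)}{\sigma_s+\sigma_t}$$
is an entrywise product of two positive semidefinite matrices and has diagonal $1/2$. Thus $\|\Xi\circ Y\|\le\|Y\|/2$. Now $\mathcal T(Y)$ is $\Xi\circ Y$ plus the strictly upper triangular part of $Y-2\Xi\circ Y$. Dyadic splitting divides the upper triangle into at most $\lambda$ layers, each made of submatrices with disjoint rows and columns. So $\|\mathcal T(Y)\|\le\tau\|Y\|$ with $\tau=3\lambda$, also for complex $Y$.

Let $E,E'$ be complex symmetric matrices with norms below $r=1/(100\tau^2)$. For symmetric $Y$, put $X=\mathcal T(Y)$ and $R=I+X$. Then $R\Sigma$ is symmetric and $X+X^\top=Y$. The equation $R^\top(I+E)R=I+E'$ becomes
$$Y=E'-X^\top X-(I+X)^\top E(I+X).$$
The right side maps the symmetric matrices with $\|Y\|\le4r$ to themselves, with Lipschitz constant below $1/2$. Its fixed point is a uniform limit of polynomials in $(E,E')$. Therefore $Q(E,E')=R(I+E')^{-1}$ is holomorphic, with $\|Q\|\le2$ and $Q(0,0)=I$.

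For real $E,E'$, the matrix $R\Sigma$ stays symmetric and invertible along the segment from $(0,0)$. It is therefore positive definite, and (14) holds with $G_U=I+E$ and $G_V=I+E'$.

Put $E_g=|H|^{-1}\sum_{i\in g}d_i(u_iu_i^\top-I)$, and define $E_h$ likewise. By Lemma 12(b), w.h.p. all their norms are at most a fixed $\epsilon_1\lesssim\epsilon$. The function
$$q(z)=Q\Big(\sum_gz_gE_g,\sum_hz_hE_h\Big)$$
is then holomorphic on the polydisc of radius $2\rho$, where $\rho=r/(2T\epsilon_1)>2$. Define
$$Q_{\mathcal G}=\sum_{\mathcal G'\subseteq\mathcal G}(-1)^{|\mathcal G\setminus\mathcal G'|}q(\mathbf 1_{\mathcal G'}),$$
or zero if the norm bound fails for a group in $\mathcal G$. This matrix depends only on $\mathcal G$, and w.h.p. $\sum_{\mathcal G}Q_{\mathcal G}=q(\mathbf 1)$.

The alternating sum is the integral over $[0,1]^{\mathcal G}$ of the mixed derivative of $q$ in the variables of $\mathcal G$. Cauchy's estimate gives $\|Q_{\mathcal G}\|\le2\rho^{-|\mathcal G|}$. Take $\theta=2/\rho$. □
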